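# How Small Can an Exact Reformulation Be? A Dimension Threshold for Intersecting 1-Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual optimization under covariate shift, Wang, Chen and Wang (2024) hedge against the intersection of two Wasserstein balls. With $n$ samples, their reformulation has $\Theta(n^2)$ constraints, against $\Theta(n)$ for one ball. We determine how far this size can be reduced without losing exactness, for the 1-Wasserstein distance with the $\ell_1$-norm on $\mathbb R^d$. When $d=o(\log n)$, every convex piecewise affine cost has an exact linear program with $n^{1+o(1)}$ constraints per piece. When $\log n\ll d\le n^{o(1)}$, every exact linear program for the shortfall cost $(z^\top y-r)_+$ needs $n^{2-o(1)}$ constraints.

The lower bound is unconditional. It holds with high probability when the atoms lie near a sample with i.i.d. nondegenerate sub-Gaussian coordinates, each center outweighs the other on a constant fraction of the sample, and the balls overlap strictly without being nested. It also covers second-order cone programs and all convex constraints of bounded dimension. For a fixed number of balls built from disjoint samples, with radii calibrated at a Wasserstein median, the product of the sample sizes is likewise necessary up to a factor $n^{o(1)}$.

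## 1. Introduction

A decision maker with two imperfect estimates of a distribution can place a Wasserstein ball around each and guard against the distributions that lie in both. The resulting optimization model is much larger than a single-ball model. This paper asks whether it has to be.

### 1.1. Background

The intersection Wasserstein-balls model (IW-DRO) of Wang, Chen and Wang (2024) is

$$
\min_{z\in\mathcal Z}J(z),\qquad J(z):=\sup_{\mu\in\mathcal A}\mathbb E_{Y\sim\mu}[c(z,Y)],\qquad 
\mathcal A:=\{\mu:\mathcal W_1(\mu,\hat\mu_m)\le\varepsilon_m,\ m\in[M]\},
$$

with centers $\hat\mu_m=\sum_{i\in[n]}w_{m,i}\delta_{y_{m,i}}$. Their main case is $M=2$. One center is a kernel estimate, which is accurate where training covariates are plentiful. The other is built from regression residuals and is less affected by covariate shift. We use the 1-Wasserstein distance with the $\ell_1$-norm, as their experiments do, and take the outcome space to be $\mathbb R^d$.

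Their dual program has a constraint for every pair of atoms. For large $n$, they therefore replace the intersection by one ball around a mixture, which restores linear size and gives up exactness.

### 1.2. Motivation and Contribution

Two centers are described by $O(nd)$ numbers, and auxiliary variables can greatly shorten a list of inequalities. A much smaller exact program is thus conceivable. We allow the following broad class.

**Definition 1 (Exact Reformulation).** An *$R$-system of size $N$* in variables $(z,\xi)$ consists of constraints

$$
A_0(z,\xi)=0,\qquad A_t(z,\xi)\in K_t\quad(t\in[N]),
$$

where the maps $A_t$ are affine and the sets $K_t\subseteq\mathbb R^R$ are convex. An *exact $R$-reformulation* of $J$ is such a system with an affine objective whose infimum over $\xi$ equals $J(z)$ for every $z\in\mathcal Z$.

Equations and auxiliary variables are not counted, and the coefficients may depend on the instance in any way. Linear programs have $R=1$. Exponential, power and second-order cones are covered by $R=3$, since a $k$-dimensional second-order cone splits into at most $k$ three-dimensional ones. Exactness at every $z$ is what lets a user add side constraints or further cost terms.

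We prove three results.

**Near-linear size below logarithmic dimension.** For two overlapping balls and a maximum of $S$ affine costs, Theorem 1 gives an exact linear program of size $Sn^{1+o(1)}$ whenever $d=o(\log n)$. For fixed $d$, the size is $O(Sn\log^{d-1}n)$.

**Near-quadratic size above logarithmic dimension.** For the shortfall cost, Theorem 2 bounds the size of every exact $R$-reformulation, with $R$ fixed. It applies to typical samples with i.i.d. sub-Gaussian noise coordinates, and to all radii for which the balls overlap strictly and are not nested. If each center outweighs the other on a constant fraction of the sample and $\log n\ll d\le n^{o(1)}$, the bound is $n^{2-o(1)}$.

**Product size for several balls.** For a fixed number of disjoint samples and radii calibrated at a Wasserstein median, Theorem 3 shows that enumerating all tuples of atoms is optimal up to $n^{o(1)}$, for the same cost, noise and range of dimensions.

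### 1.3. Literature Review

*Intersections of Wasserstein Balls.* Single-ball reformulations have size linear in $n$ (Mohajerin Esfahani and Kuhn 2018). For intersections, Wang et al. (2024) and Rychener et al. (2024) obtain programs whose size is the product of the numbers of atoms. Şen et al. (2026) report that known exact reformulations still have this size, and develop safe approximations of linear size. Rychener et al. prove NP-hardness when both the number of balls and the dimension are part of the input, which does not address two balls. Rohatgi (2019) gives conditional running-time lower bounds for optimal transport. We know of no earlier superlinear lower bound on reformulation size for a fixed number of balls.

*Sparse Transport Networks.* Theorem 1 uses the Manhattan networks of Gudmundsson et al. (2007), who applied them to the earth mover's distance. Our addition is that the two-ball constraint is a shortest-path constraint for an asymmetric length that depends on the decision.

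*Extended Formulations.* We use the factorization principle of Yannakakis (1991) and Gouveia et al. (2013), and the hyperplane separation method as in Rothvoß (2017). Kwan et al. (2022) construct specific low-dimensional polytopes with nearly maximal extension complexity. Counting arguments (Rothvoß 2013) handle typical instances, but cannot give a bound far above the length of the data, which is what we need.

Several ideas in our proof are borrowed. The test function is a truncated likelihood ratio, as in pseudo-calibration (Barak et al. 2019). Lemma EC.2 follows the separation argument behind dense model theorems (Reingold et al. 2008). Fawzi (2021) used hypercontractivity to bound the size of linear formulations.

**Paper Outline.** Section 2 gives the upper bound, Section 3 gives the lower bounds, and Section 4 concludes. The e-companion proves the geometric proposition used in Section 3.

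**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_\pm=\max\{\pm t,0\}$. The $l$-th unit vector is $\mathbf e_l$, and $\odot$ is the coordinatewise product. The distance $\mathcal W_1(\mu,\nu)$ is the least value of $\mathbb E\|Y-Y'\|_1$ over couplings of $\mu$ and $\nu$. For two balls, $W:=\mathcal W_1(\hat\mu_1,\hat\mu_2)$. Radii are positive and $n\ge2$.

## 2. Reformulation in Low Dimension

Let $M=2$ and $W<\varepsilon_1+\varepsilon_2$. Theorem 1 of Wang et al. (2024) states that $J(z)$ is the infimum of

$$
\lambda_1\varepsilon_1+\lambda_2\varepsilon_2+\sum_iw_{1,i}u_i+\sum_jw_{2,j}v_j \tag{1}
$$

over $\lambda_1,\lambda_2\ge0$ and $u,v\in\mathbb R^n$ satisfying

$$
u_i+v_j\ge\sup_y\{c(z,y)-\lambda_1\|y-y_{1,i}\|_1-\lambda_2\|y-y_{2,j}\|_1\}\qquad\forall i,j. \tag{2}
$$

**Theorem 1 (Compact Linear Reformulation).** *Let $M=2$, $W<\varepsilon_1+\varepsilon_2$, and $c(z,y)=\max_{s\in[S]}\{a_s(z)^\top y+c_s(z)\}$ with $a_s,c_s$ affine. Then $J$ has an exact linear reformulation of size*

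$$
O\!\left(Sn\binom{h+d-1}{d-1}\right),\qquad h=\lceil\log_2 2n\rceil .
$$

*Proof.* **Step 1: a network.** Call a path *monotone* if each coordinate is monotone along it. For any $2^h$ points of $\mathbb R^d$, with repetitions allowed, we build a graph on a superset that joins every two of them by a monotone path.

For $d=1$, connect the points in order. For $d>1$, split them into equal halves by a median hyperplane in the last coordinate, and join each point to its projection on that hyperplane. Recurse on each half, and on the projections in dimension $d-1$. Points in opposite halves are then joined monotonically through the hyperplane.

The number of edges satisfies $E(h,d)\le2E(h-1,d)+2^h+E(h,d-1)$, with $E(0,d)=0$ and $E(h,1)\le2^h$. Pascal's rule gives $2^{-h}E(h,d)+1\le2\binom{h+d-1}{d-1}$. Apply this construction to the $2n$ atoms.

**Step 2: the pair constraints.** Fix a piece $a^\top y+c_0$. The supremum in (2) separates over coordinates. In coordinate $l$, it is finite exactly when $|a_l|\le\lambda_1+\lambda_2$, and it is then attained at one of the two breakpoints. Put

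$$
g_l^\pm=\min\{\lambda_2,\lambda_1\mp a_l\},\qquad G(y)=\sum_l\big(g_l^+(y_l)_++g_l^-(y_l)_-\big).
$$

Finiteness is equivalent to $g_l^++g_l^-\ge0$ for all $l$, and this makes $G$ subadditive. Comparing the two breakpoints turns the constraints for this piece into

$$
u_i+v_j\ge c_0+a^\top y_{1,i}-G(y_{2,j}-y_{1,i})\qquad\forall i,j. \tag{3}
$$

Since $G$ is nondecreasing in $g^\pm$, we may treat $g^\pm$ as variables subject to the linear constraints $g_l^\pm\le\lambda_2$, $g_l^\pm\le\lambda_1\mp a_l$ and $g_l^++g_l^-\ge0$.

**Step 3: potentials.** Introduce a variable $\phi(y)$ at each node, and replace (3) by

$$
\phi(y_{1,i})\ge c_0+a^\top y_{1,i}-u_i,\qquad \phi(y')\ge\phi(y)-G(y'-y),\qquad v_j\ge\phi(y_{2,j}),
$$

for all $i,j$ and both orientations $(y,y')$ of every edge. These imply (3), because $G$ is additive along monotone paths. Conversely, if (3) holds, subadditivity shows that

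$$
\phi(y)=\max_i\{c_0+a^\top y_{1,i}-u_i-G(y-y_{1,i})\}
$$

is feasible. Repeating this for each piece proves the theorem. ∎

Since $\binom{h+d}{d}\le(e(h+d)/d)^d$, the size is $Sn^{1+o(1)}$ for $d=o(\log n)$. In any dimension, imposing (3) directly gives size $O(S(n_1n_2+d))$, where $n_m$ counts the atoms of $\hat\mu_m$ with positive weight.

**Remark 1 (Indexing the Multipliers).** Corollary 2 of Wang et al. (2024) indexes its vector multipliers by single atoms. On $\mathbb R^d$, its equations $\alpha_i+\beta_j=-a$ force these multipliers to be constant, so the program collapses to linear size. That program is only an upper bound on $J$. For example, take $\hat\mu_1=\delta_0$, $\hat\mu_2=\frac12(\delta_{\mathbf e_2}+\delta_{-\mathbf e_2})$, unit radii and cost $\mathbf e_1^\top y$. Its value is $1$, whereas adding the two ball constraints gives $J\le\frac12$. Indexing the multipliers by pairs restores exactness at size $\Theta(n^2)$. We use only the duality (1)–(2).

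## 3. Lower Bounds in High Dimension

### 3.1. Main Results

In this section, the decision is a portfolio $z$ in the unit simplex together with a threshold $r\in\mathbb R$, and

$$
J(z,r)=\sup_{\mu\in\mathcal A}\mathbb E_{Y\sim\mu}\big[(z^\top Y-r)_+\big]. \tag{4}
$$

This two-piece cost is the term through which conditional value-at-risk enters the portfolio model of Wang et al., with $Y$ denoting losses.

**Assumption 1 (Sampled Atoms).**

1. The vectors $\eta_1,\dots,\eta_n\in\mathbb R^d$ have i.i.d. entries from a fixed sub-Gaussian law $F$ that is not a point mass.
2. There is $y_0\in\mathbb R^d$ such that $\|y_{m,i}-y_0-\eta_i\|_1\le\sigma:=\sqrt{d\log n}$ whenever $w_{m,i}>0$.

Probabilities refer to the $\eta_i$. Each conclusion holds simultaneously for all centers and radii meeting its conditions, so these may depend on the sample. Below, $C$ is a sufficiently large constant depending only on $F$, $M$ and $R$, and

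$$
\Gamma:=C\,d^{\,2M+2}\,n^{C(\log n/d)^{1/3}} .
$$

Thus $\Gamma=n^{o(1)}$ when $\log n\ll d\le n^{o(1)}$.

**Theorem 2 (Two Balls).** *Let $M=2$ and $d\ge C\log n$. Under Assumption 1, the following holds with probability at least $1-4/n$. Whenever*

$$
|\varepsilon_1-\varepsilon_2|<W<\varepsilon_1+\varepsilon_2, \tag{5}
$$

*every exact $R$-reformulation of (4) has size at least $|I_1||I_2|/\Gamma$, where $I_1=\{i:w_{1,i}>w_{2,i}\}$ and $I_2=\{i:w_{2,i}>w_{1,i}\}$.*

If (5) fails, the balls are disjoint, exactly tangent or nested.

Theorems 1 and 2 locate the threshold up to constants. For every $\delta>0$, there are $c_\delta,C_\delta>0$ with the following properties. Size $O(n^{1+\delta})$ suffices for $d\le c_\delta\log n$. In the setting of Theorem 2 with $|I_1|,|I_2|=\Omega(n)$, size $\Omega(n^{2-\delta})$ is necessary for $C_\delta\log n\le d\le n^{c_\delta}$.

The bound also applies to the estimators used under covariate shift. Let $y_i=f(x_i)+\eta_i$, let $x$ be the test covariate, and let $\hat f$ be a fitted regression. Take $\hat\mu_1$ to be the naive-kernel estimate, uniform on the outcomes of the $N_x$ samples near $x$. Take $\hat\mu_2=\frac1n\sum_i\delta_{\hat f(x)+y_i-\hat f(x_i)}$.

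**Corollary 1 (Kernel and Residual Centers).** *Let $d\ge C\log n$ and let the noise satisfy Assumption 1(1). With probability at least $1-4/n$, the following holds. Suppose that (5) holds, $1\le N_x\le n/2$, $\|f(x_i)-f(x)\|_1\le\sigma$ for the nearby samples, and $\|\hat f-f\|_1\le\sigma/2$ at $x,x_1,\dots,x_n$. Then the least size of an exact $R$-reformulation of (4) lies between $nN_x/(2\Gamma)$ and $O(nN_x+d)$.*

*Proof.* Assumption 1(2) holds with $y_0=f(x)$, and $|I_1|=N_x$, $|I_2|=n-N_x$. Apply Theorem 2 and (3). ∎

For several balls, consider a tuple $\mathbf i=(i_1,\dots,i_M)$ and define

$$
\Phi_{\mathbf i}(y)=\frac1M\sum_m\|y-y_{m,i_m}\|_1 .
$$

It is minimized at the coordinatewise median $\bar y_{\mathbf i}$ of the $M$ atoms, where we average the two middle values for even $M$. Let $\pi^*$ minimize $\mathbb E_\pi[\Phi_{\mathbf i}(\bar y_{\mathbf i})]$ over couplings of the weight vectors. The law $\bar\mu$ of $\bar y_{\mathbf i}$ under $\pi^*$ is a Wasserstein median of the centers.

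**Theorem 3 (Several Balls).** *Fix $M\ge2$ and let $d\ge C\log n$. Under Assumption 1, the following holds with probability at least $1-4/n$. Suppose that the sets $I_m=\{i:w_{m,i}>0\}$ are disjoint, and that $\varepsilon_m=\mathcal W_1(\bar\mu,\hat\mu_m)+\gamma$ for all $m$ and some $\gamma>0$. Then every exact $R$-reformulation of (4) has size at least $\prod_m|I_m|/\Gamma$.*

We prove both theorems by finding a slice of a sublevel set of $J$ that no small convex program can describe.

### 3.2. A Limitation of Small Convex Programs

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $\{\pm1\}^D$, with $D\ge2$. For an $M$-element set $\mathbf i\subseteq[n]$, put $\zeta_{\mathbf i}=\bigodot_{i\in\mathbf i}\zeta_i$. Fix $\rho\in(0,1/6]$ and define

$$
\beta=n^{-M(R+3)},\qquad k=\lceil20\rho\log(1/\beta)\rceil,\qquad V=\sum_{j\le k}\binom Dj. \tag{6}
$$

**Proposition 1 (Excluded Points).** *With probability at least $1-1/n$, the following holds for every $R$-system of size $N\ge1$ in variables $(b,\xi)$, $b\in\mathbb R^D$. If its projection $\mathcal C$ onto $b$ contains all but an $n^{-M}$ fraction of $\{\pm1\}^D$, then*

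$$
\#\{\mathbf i:\rho\zeta_{\mathbf i}\notin\mathcal C\}\le4N(MDV)^{M+1}.
$$

The proof is in the e-companion.

### 3.3. A Sublevel Set of the Worst-Case Cost

We use (4) to define $J$ for all $z\in\mathbb R^d$; it is positively homogeneous in $(z,r)$. Move every atom of weight zero to $y_0+\eta_i$, which changes neither center nor problem. Let $y_{\mathbf i}$ be the coordinatewise maximum of $y_{1,i_1},\dots,y_{M,i_M}$.

We repeatedly use Hoeffding's inequality in the following form. For any fixed $a$, a sum of at most $d$ independent variables with bounded sub-Gaussian norms lies within $O(\sigma)$ of its mean with probability at least $1-n^{-a}$.

**Lemma 1 (Every Tuple Matters).** *In the setting of either theorem, there is $K=K(F,M)$ such that the following holds with probability at least $1-1/n$. There are $\gamma>0$ and $\omega\in\mathbb R$ such that, for all $r$ and all $z\in[1-2/M,1]^d$ with $z_1=1$:*

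- *(i) if $z^\top y_{\mathbf i}\le r+\omega$ for all $\mathbf i\in[n]^M$, then $J(z,r)\le\gamma$;*
- *(ii) if $z^\top y_{\mathbf i}>r+\omega+K\sigma$ for some $\mathbf i\in I_1\times\dots\times I_M$, then $J(z,r)>\gamma$.*

*Proof.* In coordinate $l$, the function $z^\top y-\Phi_{\mathbf i}(y)$ has slope $z_l-1\le0$ above the largest atom, and slope at least $z_l-(M-2)/M\ge0$ below it. It is therefore maximized at $y_{\mathbf i}$. Suppose that

$$
z^\top y_{\mathbf i}-r\le\Phi_{\mathbf i}(y_{\mathbf i})-\Phi_{\mathbf i}(\bar y_{\mathbf i}) \tag{7}
$$

for all tuples of positive-weight atoms. Then $(z^\top y-r)_+\le\Phi_{\mathbf i}(y)-\Phi_{\mathbf i}(\bar y_{\mathbf i})$ for those tuples and all $y$. Gluing the optimal couplings of any $\mu\in\mathcal A$ with the centers gives

$$
J(z,r)\le\frac1M\sum_m\varepsilon_m-\mathbb E_{\pi^*}[\Phi_{\mathbf i}(\bar y_{\mathbf i})]. \tag{8}
$$

**Setting of Theorem 2.** Put $\gamma=(\varepsilon_1+\varepsilon_2-W)/2$, $\omega=0$ and $\Delta_{ij}=\|y_{1,i}-y_{2,j}\|_1$. Here $\Phi_{\mathbf i}(y_{\mathbf i})=\Phi_{\mathbf i}(\bar y_{\mathbf i})=\Delta_{ij}/2$, so (8) proves (i).

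With probability at least $1-1/n$, all $\Delta_{ij}$ with $i\ne j$ lie within $K_0\sigma$ of $\mathbb E\|\eta_1-\eta_2\|_1$, for a constant $K_0\ge2$. Also $\Delta_{ii}\le2\sigma$.

Fix $\mathbf i=(i,j)\in I_1\times I_2$. Since $w_{1,i}>w_{2,i}\ge\pi^*_{ii}$, there is $j'\ne i$ with $\pi^*_{ij'}>0$. Likewise, there is $i'\ne j$ with $\pi^*_{i'j}>0$. For small $\theta>0$, remove mass $\theta$ from each of $(i,j')$ and $(i',j)$, and add it to each of $(i,j)$ and $(i',j')$. The resulting coupling $\pi$ has $\pi_{ij}\ge\theta$ and cost $W+\theta\Delta$, where

$$
\Delta=\Delta_{ij}+\Delta_{i'j'}-\Delta_{ij'}-\Delta_{i'j}\le4K_0\sigma .
$$

Let $t=\gamma/\theta-\Delta/2$, which is positive for small $\theta$. Define $\mu$ by placing mass $\theta$ of the pair $(i,j)$ at $y_{\mathbf i}+t\mathbf e_1$. Place all remaining mass of $\pi$ a fraction $\lambda\in[0,1]$ of the way from its first atom to its second.

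For every $\lambda$, the induced transport costs to the two centers sum to $W+\theta\Delta+2\theta t=\varepsilon_1+\varepsilon_2$. The first cost is affine in $\lambda$ and tends to $\gamma+\lambda W$ as $\theta\to0$. By (5), $\gamma<\varepsilon_1<\gamma+W$. So for small $\theta$, some $\lambda$ makes the costs equal to $\varepsilon_1$ and $\varepsilon_2$. Then $\mu\in\mathcal A$ and

$$
J(z,r)\ge\theta(z^\top y_{\mathbf i}+t-r)=\gamma+\theta(z^\top y_{\mathbf i}-r-\Delta/2).
$$

This proves (ii) with $K=2K_0$.

**Setting of Theorem 3.** We have $\mathcal W_1(\bar\mu,\hat\mu_m)\le\mathbb E_{\pi^*}\|\bar y_{\mathbf i}-y_{m,i_m}\|_1$. Equality holds for every $m$, since otherwise gluing would give a coupling better than $\pi^*$. Thus the right side of (8) equals $\gamma$.

Tuples in $I_1\times\dots\times I_M$ have distinct indices, and the maximum and median are symmetric Lipschitz functions. Hence there are constants $\alpha,\alpha',K_0$ such that, with probability at least $1-1/n$, all these tuples and all $m$ satisfy

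$$
\big|\|y_{\mathbf i}-y_{m,i_m}\|_1-d\alpha\big|\le K_0\sigma,\qquad 
\big|\|\bar y_{\mathbf i}-y_{m,i_m}\|_1-d\alpha'\big|\le K_0\sigma .
$$

With $\omega=d(\alpha-\alpha')-2K_0\sigma$, the hypothesis of (i) implies (7), proving (i).

For (ii), choose tuples $\mathbf j^1,\dots,\mathbf j^M$ in the support of $\pi^*$ such that the $m$-th entry of $\mathbf j^m$ is $i_m$. Take mass $\theta$ from each. On these masses, exchange the $m$-th entries of $\mathbf j^1$ and $\mathbf j^m$ for every $m\ge2$. This preserves the marginals and turns $\mathbf j^1$ into $\mathbf i$.

Place the mass $\theta$ of this new tuple at $y_{\mathbf i}+t\mathbf e_1$, with $t\ge0$, and all other mass at the median of its tuple. Each transport cost rises by at most $\theta(t+\omega+K\sigma)$, where $K=(2M+2)K_0$. For small $\theta$, the choice $t=\gamma/\theta-\omega-K\sigma$ is therefore feasible. It gives

$$
J(z,r)\ge\gamma+\theta(z^\top y_{\mathbf i}-r-\omega-K\sigma)>\gamma. \qquad∎
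$$

### 3.4. Derivation of Theorems 2 and 3

**Step 1: a slice of the decision space.** Let $D=\lfloor(d-1)/2\rfloor$. For $b\in\mathbb R^D$, define

$$
z_{1+l}(b)=1-\frac{1+b_l}{M},\qquad z_{D+1+l}(b)=1-\frac{1-b_l}{M}\qquad(l\in[D]),
$$

and set the remaining coordinates to $1$. The coordinates sum to $\nu=d-2D/M$. For $b\in[-1,1]^D$, Lemma 1 applies to $z(b)$, and $z(b)/\nu$ lies in the simplex.

Let $\eta_{\mathbf i}$ be the coordinatewise maximum of $\eta_{i_1},\dots,\eta_{i_M}$, so that $\|y_{\mathbf i}-y_0-\eta_{\mathbf i}\|_1\le M\sigma$. Let $\bar m$ be the expected maximum of $M$ independent draws from $F$.

**Step 2: most vertices see no large tuple.** For fixed $b\in\{\pm1\}^D$ and $\mathbf i\in[n]^M$, the mean of $z(b)^\top\eta_{\mathbf i}$ is at most $\nu\bar m$. For a suitable constant $K_1$, the condition

$$
z(b)^\top\eta_{\mathbf i}\le\nu\bar m+K_1\sigma\qquad\forall\mathbf i\in[n]^M \tag{9}
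$$

thus fails with probability at most $n^{-M-1}$. By Markov's inequality, with probability at least $1-1/n$, (9) holds for all but an $n^{-M}$ fraction of the vertices $b$.

**Step 3: each tuple is large in its own direction.** Write $\eta_{i,l}=F^{-1}(U_{i,l})$ with independent uniform variables $U_{i,l}$. Set $\zeta_{i,l}=1$ if $U_{i,1+l}\le\frac12$, and $\zeta_{i,l}=-1$ otherwise. These signs are independent and uniform, and

$$
\mathbb E[\zeta_{i,l}\mathbb I\{\eta_{i,1+l}\le t\}]=\min\{F(t),1-F(t)\}.
$$

For distinct indices, the identity $\max_ma_m=\int(\mathbb I\{t>0\}-\prod_m\mathbb I\{a_m\le t\})\,dt$ gives

$$
\mathbb E[\zeta_{\mathbf i,l}\,\eta_{\mathbf i,1+l}]=-\kappa,\qquad\kappa:=\int\min\{F(t),1-F(t)\}^M\,dt>0 .
$$

Also $\mathbb E[\zeta_{\mathbf i,l}\,\eta_{\mathbf i,D+1+l}]=0$. Grouping coordinates $1+l$ and $D+1+l$ makes $z(\rho\zeta_{\mathbf i})^\top\eta_{\mathbf i}$ a sum of independent terms. After enlarging $K_1$, for any fixed $\rho\in[0,1]$, with probability at least $1-1/n$ all tuples of distinct indices satisfy

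$$
z(\rho\zeta_{\mathbf i})^\top\eta_{\mathbf i}\ge\nu\bar m+\rho\kappa D/M-K_1\sigma. \tag{10}
$$

**Step 4: applying Proposition 1.** Choose

$$
r(b)=z(b)^\top y_0+\nu\bar m+(K_1+M)\sigma-\omega,\qquad 
\rho=\frac{M(2K_1+2M+K+1)\sigma}{\kappa D}.
$$

For $d\ge C\log n$, we have $\rho\le1/6$ and $k\le D$. The events of Lemma 1, Step 2, Step 3 and Proposition 1 hold together with probability at least $1-4/n$.

On these events, Lemma 1(i) gives $J(z(b),r(b))\le\gamma$ at every vertex satisfying (9). Lemma 1(ii) and (10) give $J(z(b),r(b))>\gamma$ at $b=\rho\zeta_{\mathbf i}$, for every $\mathbf i\in I_1\times\dots\times I_M$. These finitely many values all exceed $\gamma+\delta$ for some $\delta>0$.

Take an exact $R$-reformulation of size $N$. Since $J$ is not affine, $N\ge1$. Substitute the decision $(z(b),r(b))/\nu$, which is affine in $b$, and require the objective to be at most $(\gamma+\delta)/\nu$. This is an $R$-system of size $N+1\le2N$. Its projection contains every vertex satisfying (9) and excludes all the points $\rho\zeta_{\mathbf i}$ just considered. The sets $I_m$ are disjoint, so different tuples give different $M$-element sets. Proposition 1 yields

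$$
\prod_m|I_m|\le8N(MDV)^{M+1}.
$$

Finally, put $\vartheta=\sqrt{\log n/d}$ and $u=20\rho\log(1/\beta)$. Then $u=\Theta(\vartheta\log n)$, $D/u=\Theta(\vartheta^{-3})$ and $k=\lceil u\rceil$. Hence

$$
V\le(eD/k)^k\le eD\,(eD/u)^u\le ed\,n^{O(\vartheta\log(1/\vartheta))}\le ed\,n^{O(\vartheta^{2/3})}.
$$

Thus $8(MDV)^{M+1}\le\Gamma$, which proves both theorems. ∎

## 4. Conclusion and Future Research

For two 1-Wasserstein balls with the $\ell_1$-norm, the quadratic size of IW-DRO can be avoided below logarithmic dimension. Above it, under the conditions of Theorem 2, a two-piece cost on typical data already needs nearly one constraint for each pair in $I_1\times I_2$.

The lower bounds are asymptotic, and their constants are large. They concern exact reformulations, so they do not restrict approximations or methods that generate constraints as needed. They also do not cover semidefinite blocks of growing order or distances $\mathcal W_p$ with $p>1$. The least size that achieves a prescribed approximation error is a natural next question.

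# E-Companion

## EC.1. Technical Lemmas

We keep the parameters (6) and put $\tau=2\rho\le1/3$. Expectations, probabilities and $L^p$-norms on $\{\pm1\}^D$ use the uniform measure. Write $b^U=\prod_{l\in U}b_l$. For $g=\sum_U\hat g(U)b^U$, the noise operator is $T_\tau g=\sum_U\tau^{|U|}\hat g(U)b^U$. The parts of $g$ of degree at most $k$ and above $k$ are $g^{\le k}$ and $g^{>k}$.

Call $f$ a *bounded density* if $0\le f\le1/\beta$ and $\mathbb Ef=1$. Define

$$
H(\zeta,b)=\sum_{|U|\le k}\tau^{|U|}\zeta^Ub^U .
$$

Then $|H|\le V$, and $\mathbb E_b[H(\zeta,b)\ell(b)]=\ell(\tau\zeta)$ for every affine $\ell$.

We use three standard facts.

- **Hypercontractivity** (O'Donnell 2014, Chapters 9–10). If $1\le p\le q$ and $0\le a\le\sqrt{(p-1)/(q-1)}$, then $\|T_ag\|_q\le\|g\|_p$.
- **Borell's reverse inequality** (Mossel et al. 2006). If $g\ge0$, $-\infty<q\le p<1$ and $0\le a\le\sqrt{(1-p)/(1-q)}$, then $\|T_ag\|_q\ge\|g\|_p$.
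- **Sauer–Shelah lemma for halfspaces.** Halfspaces of $\mathbb R^v$ cut out at most $(m+1)^{v+1}$ subsets of $m$ given points. Halfspaces through the origin cut out at most $(m+1)^v$.

**Lemma EC.1 (Truncation Preserves Positivity).** *Every bounded density $f$ satisfies $\mathbb P\big((T_\tau f)^{\le k}<0\big)\le2\beta$.*

*Proof.* Since $f\le1/\beta$, we have $\mathbb Ef^{1-\tau}\ge\beta^\tau$. The reverse inequality gives

$$
\|T_\tau f\|_{1-1/\tau}\ge\|f\|_{1-\tau}\ge\beta^{\tau/(1-\tau)} .
$$

Apply Markov's inequality to $(T_\tau f)^{1-1/\tau}$. Outside a set of measure at most $\beta$, it gives $T_\tau f\ge\beta^{2\tau/(1-\tau)}\ge\beta^{3\tau}$.

Next put $a=\sqrt{e\tau}<1$ and $q=1+a^{-2}$. Then $(T_\tau f)^{>k}=T_aT_{1/e}(T_af)^{>k}$. Two applications of hypercontractivity and Parseval's identity give

$$
\|(T_\tau f)^{>k}\|_q\le e^{-k}\|T_af\|_2\le e^{-k}\|f\|_{1+a^2}\le e^{-k}\beta^{-1/q}.
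$$

We have $e^{-k}\le\beta^{10\tau}$ and $2/q\le6\tau$. By Markov's inequality, outside another set of measure at most $\beta$,

$$
|(T_\tau f)^{>k}|\le e^{-k}\beta^{-2/q}\le\beta^{4\tau}.
$$

Outside both sets, $(T_\tau f)^{\le k}\ge\beta^{3\tau}-\beta^{4\tau}\ge0$. ∎

The next lemma transfers this positivity to the dependent points $\zeta_{\mathbf i}$.

**Lemma EC.2 (Almost Nonnegative Sums).** *Let $B=(MDV)^M$. With probability at least $1-1/n$ over $\zeta_1,\dots,\zeta_n$, every family $\mathcal F$ of $M$-element subsets of $[n]$ satisfies*

$$
\mathbb P_b\Big(\sum_{\mathbf i\in\mathcal F}H(\zeta_{\mathbf i},b)<-BV\Big)\le2\beta .
$$

*Proof.* **Step 1: small threshold sets contain few points.** Call a set $\{P\ge0\}\subseteq\{\pm1\}^D$ *small* if $P$ is a polynomial of degree at most $k$ and the set has measure below $\beta$. With $t=DV$, there are at most $(2^D+1)^V\le e^t$ small sets.

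From any $B$ distinct $M$-element sets, we can greedily select $t$ such that each has an element outside the union of its predecessors. Indeed, a union of fewer than $t$ of them has fewer than $Mt$ elements, and so contains fewer than $B$ such sets. Along a fixed sequence with this property, the vectors $\zeta_{\mathbf i}$ are independent and uniform.

The probability that some small set contains $\zeta_{\mathbf i}$ for $B$ different $\mathbf i$ is therefore at most $e^tn^{Mt}\beta^t\le1/n$. Assume from now on that this does not happen.

**Step 2: matching moments.** Let $\varphi(b)=(b^U)_{|U|\le k}\in\mathbb R^V$, and consider the compact convex set

$$
\mathcal K=\{\mathbb E[f\varphi]:f\text{ is a bounded density}\}.
$$

We claim that the convex hull of the $\varphi(\zeta_{\mathbf i})$ over any $B$ different $\mathbf i$ meets $\mathcal K$. Otherwise, strict separation gives a polynomial $P$ of degree at most $k$ that is nonnegative at these $\zeta_{\mathbf i}$ and has $\mathbb E[fP]<0$ for every bounded density $f$. By Step 1, $\{P\ge0\}$ has measure at least $\beta$. Its normalized indicator is then a bounded density with $\mathbb E[fP]\ge0$, a contradiction.

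**Step 3: peeling.** Give each member of $\mathcal F$ weight $1$. While at least $B$ weights are positive, choose a probability vector on their support whose moment vector lies in $\mathcal K$. Subtract the largest multiple of it that keeps all weights nonnegative.

Each round sets a weight to zero. We end with weights $u_{\mathbf i}\in[0,1]$, fewer than $B$ of them positive. By convexity of $\mathcal K$, there are $\lambda\ge0$ and a bounded density $f$ such that

$$
\sum_{\mathbf i\in\mathcal F}\varphi(\zeta_{\mathbf i})=\lambda\,\mathbb E[f\varphi]+\sum_{\mathbf i\in\mathcal F}u_{\mathbf i}\varphi(\zeta_{\mathbf i}).
$$

Since $H(\zeta,b)$ is linear in $\varphi(\zeta)$, for every $b$ we get

$$
\sum_{\mathbf i\in\mathcal F}H(\zeta_{\mathbf i},b)\ge\lambda(T_\tau f)^{\le k}(b)-BV .
$$

Lemma EC.1 completes the proof. ∎

The last lemma is the usual factorization argument, in a form that needs no regularity of the constraints.

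**Lemma EC.3 (Splitting a Valid Inequality).** *Let $\Omega\ne\emptyset$ be the feasible set of an $R$-system of size $N\ge1$, and let $\ell$ be affine and nonnegative on $\Omega$. There are affine functions $\ell_t:\mathbb R^R\to\mathbb R$ such that, on $\Omega$, we have $\ell=\sum_t\ell_t\circ A_t$ and every summand is nonnegative.*

*Proof.* Work in the affine hull of $\Omega$, and let $\Omega_t$ be the set of its points $p$ with $A_t(p)\in K_t$. These convex sets have intersection $\Omega$, so they share an interior point.

For convex sets with a common relative interior point, the support function of the intersection is the infimal convolution of their support functions, with the infimum attained (Rockafellar 1970, Corollary 16.4.1). Hence $\ell=\sum_t\tilde\ell_t$, where $\tilde\ell_t$ is affine and nonnegative on $\Omega_t$.

The set $\Omega_t$ is invariant under translations within the hull that leave $A_t$ unchanged. Being bounded below on $\Omega_t$, the function $\tilde\ell_t$ is constant along these translations. It therefore factors through $A_t$. ∎

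## EC.2. Proof of Proposition 1

Work on the event of Lemma EC.2, and let $\mathcal E=\{\mathbf i:\rho\zeta_{\mathbf i}\notin\mathcal C\}$. Then $|\mathcal E|\le\binom nM\le n^M/2$. We may assume $4DV\le n^M$, since otherwise the claim is immediate. Put $\mathcal G=\mathcal C\cap\{\pm1\}^D$.

**Part 1: separating inequalities.** Each half-cube $\{b_l=\pm1\}$ splits into $2^{D-2}$ pairs with midpoint $\pm\mathbf e_l$. Fewer than $2^{D-2}$ vertices are missing from $\mathcal G$, so $\pm\mathbf e_l\in\mathcal C$ for all $l$.

For $\mathbf i\in\mathcal E$, choose $a\ne0$ such that $a^\top b\le\rho\,a^\top\zeta_{\mathbf i}$ on $\mathcal C$. The right side is at least $\|a\|_\infty$, so we can normalize it to $1$. The function $\ell_{\mathbf i}(b)=1-a^\top b$ then satisfies

$$
\ell_{\mathbf i}\ge0\text{ on }\mathcal C,\qquad|\ell_{\mathbf i}|\le D+1\text{ on }\{\pm1\}^D,\qquad\ell_{\mathbf i}(\tau\zeta_{\mathbf i})=-1 .
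$$

Consider

$$
\Sigma:=\sum_{\mathbf i\in\mathcal E}\mathbb E_b\big[\mathbb I\{b\in\mathcal G\}\,H(\zeta_{\mathbf i},b)\,\ell_{\mathbf i}(b)\big].
$$

Without the indicator, each summand equals $-1$. The indicator changes it by at most $n^{-M}V(D+1)\le\frac12$. Therefore

$$
\Sigma\le-|\mathcal E|/2. \tag{EC.1}
$$

**Part 2: the contribution of one constraint.** For each $b\in\mathcal G$, fix a feasible point $(b,\xi_b)$. Lemma EC.3 gives

$$
\ell_{\mathbf i}(b)=\sum_{t\in[N]}Q_t(\mathbf i,b),\qquad Q_t(\mathbf i,b)=\ell_{t,\mathbf i}(A_t(b,\xi_b))\in[0,D+1].
$$

Fix $t$. Each $\ell_{t,\mathbf i}$ is determined by a coefficient vector in $\mathbb R^{R+1}$, and every level set

$$
\mathcal F(\theta,b)=\{\mathbf i\in\mathcal E:Q_t(\mathbf i,b)>\theta\}
$$

is cut out from these vectors by a halfspace. As $\theta$ and $b$ vary, at most $(|\mathcal E|+1)^{R+2}\le n^{M(R+2)}$ different families occur.

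Apply Lemma EC.2 to each family and take a union bound. Outside a set of $b$ of measure at most $2\beta n^{M(R+2)}=2n^{-M}$, all their sums $\sum_{\mathbf i\in\mathcal F}H(\zeta_{\mathbf i},b)$ are at least $-BV$. On the exceptional set, they are at least $-n^MV/2$. Since

$$
\sum_{\mathbf i\in\mathcal E}H(\zeta_{\mathbf i},b)Q_t(\mathbf i,b)=\int_0^{D+1}\sum_{\mathbf i\in\mathcal F(\theta,b)}H(\zeta_{\mathbf i},b)\,d\theta ,
$$

constraint $t$ contributes at least $-(D+1)(B+1)V$ to $\Sigma$.

**Part 3: conclusion.** Summing over $t$ and comparing with (EC.1) gives

$$
|\mathcal E|\le2N(D+1)(B+1)V\le8NDVB\le4N(MDV)^{M+1}. \qquad∎
$$
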